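# Outvoted by Small Biases: the Efficiency of Rank Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank regression is valued as nearly free protection against heavy-tailed noise. Its efficiency relative to least squares is at least 86.4% with Wilcoxon scores and at least 100% with normal scores. These guarantees were proved for a fixed number of features. We determine how far they extend when the number of features $p$ grows with the sample size $n$ and the design is arbitrary. Let $h$ be the largest leverage of the design. For smooth noise, we show that the classical efficiency persists while $h^3p$ is small, up to logarithmic factors. This condition is sharp. For some noise laws arbitrarily close to the Gaussian, there are designs on which the squared error of rank regression has order $h^3p^2$, again up to logarithms, while that of least squares has order $p$. For nearly balanced designs, both guarantees therefore hold below $p=n^{3/4}$ and fail by a polynomial factor above it. Finally, we show that one clipping step restores them for nearly linear $p$.

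## 1 Introduction

Least squares is the default way to fit a linear predictor, but it is fragile when the noise has heavy tails. One of the oldest alternatives is rank regression (Jurečková, 1971; Jaeckel, 1972). It sorts the residuals as $r_{(1)}\le\dots\le r_{(n)}$ and minimizes
$$L(r)=\sum_{i=1}^n a_i\,r_{(i)},\qquad a_i=J\Big(\frac{i}{n+1}\Big),\tag{1}$$
for an increasing score function $J$. This loss is convex and has no scale parameter to tune.

Its appeal rests on two inequalities. With Wilcoxon scores, its efficiency relative to least squares is never below $108/125=0.864$ (Hodges and Lehmann, 1956). With normal scores, it is never below $1$ (Chernoff and Savage, 1958). For fixed $p$, both hold on every design whose leverages vanish.

Guarantees of this kind motivate rank methods in high dimensions as well (Wang et al., 2020). Yet it has not been known how large $p$ can be before they stop holding for all such designs. Least squares sets a demanding benchmark, because its expected error does not depend on the design at all. We answer this question up to subpolynomial factors. After describing the model (Sec. 2), we prove the following.

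- On any deterministic design of small leverage $h$, the rank fit is within squared distance $1+hp+h^3p^2$ of its classical linearization, up to logarithms. The classical efficiency follows when $h^3p$ is small (Sec. 3).
- The term $h^3p^2$ is attained. For nearly balanced designs with $p=n^\alpha$ and $\alpha>3/4$, the worst-case efficiency of either score is $n^{3-4\alpha+o(1)}$ (Sec. 4).
- Clipping the difference between the rank fit and the least squares fit removes this term (Sec. 5).

**Related work:** For fixed $p$, Heiler and Willers (1988) proved asymptotic normality of rank estimators under the condition $h\to0$. Tu et al. (2026) study rank regression with general scores. For sub-Gaussian random covariates, Chen et al. (2026) obtain normal limits for Wilcoxon regression when $p=o(n^{1/3}\log^{-2/3}n)$.

The question of how fast $p$ may grow under a leverage condition alone goes back to Huber (1973). For M-estimators, he proved asymptotic normality when $hp^2\to0$, and Yohai and Maronna (1979) weakened this condition. Mammen (1989) expanded linear contrasts when $hn^{1/3}(\log n)^{2/3}\to0$, which allows $p$ up to about $n^{2/3}$. These results describe individual contrasts, a finer object than the total error studied here, and they use a separable loss. Portnoy (1984) obtained the optimal error rate for $p\log p=o(n)$ under further conditions on the design. Exact errors for $p$ proportional to $n$ are known for Gaussian designs (El Karoui et al., 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018).

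Our lower bound builds on an example of Huber (1981, §7.5), in which the small biases of many parameters add up and spoil one fitted value. We replicate and rescale his extra observation so that the effect dominates the total error. To our knowledge, the resulting threshold and the matching upper bound are new.

## 2 Problem setup

We observe
$$y=\beta_0\mathbf 1+X\theta^*+\epsilon,$$
where $X\in\mathbb R^{n\times p}$ is deterministic, has centered columns, and has rank $p$. We use either the *Wilcoxon scores* $J(s)=\sqrt{12}(s-\tfrac12)$ or the *normal scores* $J=\Phi^{-1}$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

In both cases $L$ is a seminorm that vanishes exactly on constant vectors, so it ignores the intercept. A *rank estimator* $\hat\theta$ is any minimizer of $L(y-X\theta)$. Our results hold simultaneously for all minimizers.

**Assumption 1.** The $\epsilon_i$ are i.i.d. with a fixed distribution function $F$ and variance $\sigma^2<\infty$. The function $\psi=J\circ F$ is finite and differentiable, and $\psi'$ is bounded and Lipschitz.

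For Wilcoxon scores, this asks for a Lipschitz density $f$. For normal scores, it covers Gaussian, Laplace, logistic and finite-variance Student noise. We write
$$\xi_i=\psi(\epsilon_i),\qquad \mu=\mathbb E\,\psi'(\epsilon_1)>0 .$$
The $\xi_i$ are uniform or Gaussian, with mean $0$ and variance $1$.

**Definition 1.** The risk and the efficiency of an estimate $\theta$ are
$$\mathcal R(\theta)=\|X(\theta-\theta^*)\|^2,\qquad \operatorname{Eff}(\theta)=p\sigma^2/\mathcal R(\theta).$$

Least squares has expected risk exactly $p\sigma^2$. The classical efficiency of rank regression is $\sigma^2\mu^2$, and the two classical inequalities state that
$$\sigma^2\mu^2\ge\tfrac{108}{125}\quad\text{(Wilcoxon)},\qquad \sigma^2\mu^2\ge1\quad\text{(normal)}.\tag{2}$$
The second is strict unless the noise is Gaussian.

Let $V$ be the column space of $X$, let $H$ be the orthogonal projection onto $V$, and let $h_i=H_{ii}$ be the leverages. We call a sequence $x_n$ *negligible* if $x_n(\log n)^K\to0$ for every $K$.

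**Assumption 2.** We have $\max_i h_i\le h$ for a negligible sequence $h$.

Since $\sum_i h_i=p$, we always have $h\ge p/n$. A sequence of designs is *nearly balanced* if $\max_ih_i\le n^{o(1)}p/n$.

Constants $c,C>0$ depend only on $F$ and $J$ unless indicated. We write $U\prec U'$ if, for some $K$, the bound $U\le(\log n)^KU'$ holds with probability tending to one. For indexed families, the bound is required for all indices at once.

## 3 Linearized rank regression

For fixed $p$, the error $X(\hat\theta-\theta^*)$ is approximately $\mu^{-1}H\xi$. To measure the remainder for growing $p$, we use a size that is quadratic in small coordinates and linear in large ones.

**Definition 2.** Let $\omega(x)=\min\{x^2,|x|\}$ and $\Omega(\delta)=\sum_i\omega(\delta_i)$.

If $\Omega(\delta)\le G$, splitting the coordinates at magnitude $1$ gives $\delta=\delta^{\rm s}+\delta^{\rm l}$ with $\|\delta^{\rm s}\|\le\sqrt G$ and $\|\delta^{\rm l}\|_1\le G$. Hence, for every $v$,
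$$|\langle v,\delta\rangle|\le\|v\|\sqrt G+\|v\|_\infty G.\tag{3}$$
If also $\delta\in V$, then $\delta=H\delta^{\rm s}+H\delta^{\rm l}$. The columns of $H$ have norm at most $\sqrt h$, so
$$\|\delta\|\le\sqrt G+\sqrt h\,G,\qquad \|\delta\|_\infty\le\sqrt{hG}+hG.\tag{4}$$

**Theorem 1.** Under Assumptions 1 and 2, the remainder $\hat\delta=X(\hat\theta-\theta^*)-\mu^{-1}H\xi$ satisfies
$$\Omega(\hat\delta)\prec1+hp,\qquad \|\hat\delta\|^2\prec1+hp+h^3p^2 .$$

In words, the linearization describes the bulk of the fitted values on every design of small leverage. A few fitted values may escape it, and together they cost at most about $h^3p^2$. The proof is in Appendix A.

**Corollary 1.** Suppose in addition that $1/p$ is negligible and that one of the following holds:

1. $h^3p$ is negligible;
2. $\|\delta\|_1\ge c_0\sqrt n\,\|\delta\|$ for all $\delta\in V$ and a fixed $c_0>0$.

Then $\operatorname{Eff}(\hat\theta)\to\sigma^2\mu^2$ in probability, so the guarantees (2) apply.

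*Proof.* The variable $\|H\xi\|^2$ has mean $p$ and variance at most $Cp$. It is therefore enough to show $\|\hat\delta\|^2=o_P(p)$. In the first case this is Theorem 1. In the second, (3) gives $\|\hat\delta\|_1\le\sqrt{n\Omega(\hat\delta)}+\Omega(\hat\delta)$, and hence $\|\hat\delta\|^2\prec1+hp$. ∎

The second case shows that trouble can only come from vectors of $V$ that concentrate on few observations. Small leverage does not exclude such vectors.

## 4 When does rank regression lose to least squares?

### 4.1 A second-order bias

Estimating a location from $k$ samples by solving $\sum_i\psi(\epsilon_i-t)=0$ produces a bias of about $b/k$, where
$$b=\frac{\mathbb E\,\psi''(\epsilon_1)}{2\mu^3}-\frac{\mathbb E\,\psi(\epsilon_1)\psi'(\epsilon_1)}{\mu^2}.\tag{5}$$
This constant vanishes for symmetric noise, but an arbitrarily small skew can make it nonzero.

**Example 1 (Nearly Gaussian noise).** Let $Z$ be standard normal, let $0<\eta<1$, and set
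$$\epsilon_1=\int_0^Z\frac{dx}{1+\eta\tanh x}.$$
Assumption 1 holds for both scores. For normal scores, $\psi(\epsilon_1)=Z$ and $\psi'(\epsilon_1)=1+\eta\tanh Z$. Thus $\mu=1$, and Gaussian integration by parts gives $b=-\frac\eta2\mathbb E[Z\tanh Z]<0$. For Wilcoxon scores, $\mathbb E\psi''(\epsilon_1)=\sqrt{12}\int f'f=0$, and
$$b=-12\eta\mu^{-2}\,\mathbb E\big[(\Phi(Z)-\tfrac12)\phi(Z)\tanh Z\big]<0 .$$

### 4.2 A design that amplifies the bias

Given an integer $k$, put $\lambda=p/(k\log^3n)$. Form a matrix from the following rows, and then center its columns:

- for each $j\le p$, a *group* of $k$ rows equal to the basis vector $e_j$;
- $k$ *check rows* equal to $(\lambda/p)(1,\dots,1)$;
- $n-pk-k$ zero rows.

**Theorem 2.** Suppose that Assumption 1 holds and $b\ne0$. Let $k\ge n^\beta$ for some fixed $\beta>0$, let $p\ge k^2$, and let $pk\le ne^{-\sqrt{\log n}}$. For large $n$, this design has leverages at most $h=1/k$. With probability tending to one,
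$$\mathcal R(\hat\theta)\ge\frac{b^2}{3}\cdot\frac{h^3p^2}{\log^6n}.$$

The proof is in Appendix A, and the intuition is as follows. The groups pull the average of the parameters away from its true value by $b/k$, with a total force of order $p$. The check rows measure this average very accurately, and least squares follows them. Under the loss (1), however, they can resist with a force of at most $k\lambda\max_i|a_i|=o(p)$. They are outvoted and treated as outliers, and each is fitted with an error of about $\lambda b/k$.

**Corollary 2.** Let Assumption 1 hold and let $p=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$.

1. If $\alpha<3/4$, then $\operatorname{Eff}(\hat\theta)\to\sigma^2\mu^2$ in probability on every nearly balanced sequence of designs.
2. If $\alpha>3/4$, then $\operatorname{Eff}(\hat\theta)\ge n^{3-4\alpha-o(1)}$ on every such sequence. If $b\neq0$, then $\operatorname{Eff}(\hat\theta)\le n^{3-4\alpha+o(1)}$ on some such sequence. Both bounds hold with probability tending to one.

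*Proof.* Here $h^3p=n^{4\alpha-3+o(1)}$. Apply Corollary 1, Theorem 1, and Theorem 2 with $k=\lfloor ne^{-\sqrt{\log n}}/p\rfloor$. ∎

## 5 Restoring efficiency by clipping

By Theorem 1, the excess risk sits in a few large coordinates. We can detect them by comparison with the least squares estimator $\hat\theta_{\rm LS}$. Let $\operatorname{clip}_\tau$ truncate each coordinate to $[-\tau,\tau]$, and define
$$\tilde\theta=\hat\theta_{\rm LS}+(X^\top X)^{-1}X^\top\operatorname{clip}_\tau\big(X\hat\theta-X\hat\theta_{\rm LS}\big).$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $1/p$ be negligible. For every fixed $\tau>0$, $\operatorname{Eff}(\tilde\theta)\to\sigma^2\mu^2$ in probability.

*Proof.* Put $u=H\zeta$, where $\zeta_i=\xi_i/\mu-\epsilon_i+\mathbb E\epsilon_i$. Since $H\mathbf 1=0$,
$$X(\tilde\theta-\theta^*)-\mu^{-1}H\xi=H\big[\operatorname{clip}_\tau(u+\hat\delta)-u\big].$$
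Coordinate $i$ of the bracket has magnitude at most $\min\{|\hat\delta_i|,2\tau\}+|u_i|1\{|u_i|>\tau\}$. The squares of the first terms sum to at most $\max\{1,2\tau\}\Omega(\hat\delta)=o_P(p)$.

For the second terms, fix $\eta>0$. Write $\zeta_i=\zeta_i'+\zeta_i''$, with both parts centered and i.i.d. across $i$, with $\zeta_i'$ bounded and $\mathbb E\zeta_i''^2\le\eta$. Let $u'=H\zeta'$ and $u''=H\zeta''$. Then
$$u_i^2\,1\{|u_i|>\tau\}\le4u_i''^2+16u_i'^4/\tau^2 .$$
The expected sum over $i$ is at most $4\eta p+C_{\eta,\tau}\,hp$. As $\eta$ is arbitrary, this sum is $o_P(p)$. We conclude as in Corollary 1. ∎

With normal scores, $\tilde\theta$ thus asymptotically matches least squares for Gaussian noise and beats it for every other law in Assumption 1. Only the leverages of the design are restricted.

## 6 Conclusion

On general designs of small leverage, the efficiency of rank regression is governed by $h^3p$. When this quantity is small, the fixed-dimension theory gives the right constant. When it is large, second-order biases can overrule the most informative observations, and no constant-factor guarantee survives. One clipping step repairs this.

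Three questions remain. We have not found the logarithmic factors at the threshold. We have not treated noise rougher than Assumption 1 allows. Finally, Theorem 2 needs $b\ne0$, so it does not decide whether the unclipped estimator can fail for symmetric noise.

## A Proofs of the main theorems

Throughout, $n$ is large and
$$A=3\sqrt{\log n},\qquad D=\max\{h^{1/2},n^{-1/4}\}\log n .$$
Then $\max_i|a_i|\le A$ and $D$ is negligible. Also $pD^2\prec1+hp$, because $p^2/n\le hp$.

Fix a deterministic $\rho\in(0,1]$ and numbers $D_i\in[\rho D,D]$ with $\sum_iD_i\le2\rho nD$. Set
$$\mathcal B=\{\Delta\in\mathbb R^n:|\Delta_i|\le D_i\text{ for all }i\},\qquad S=1+\rho hp+p^2/n .$$
Both theorems follow from one growth estimate, which we prove in Appendix B.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $G$ be deterministic with $1\le G=o(n)$. With probability tending to one, the following holds for all $\Delta^0\in V\cap\mathcal B$ with $\|\Delta^0\|^2\le p\log^2n$ and all $\delta\in V$ with $\Omega(\delta)=G$. Writing $r^0=\epsilon-\Delta^0$,
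$$L(r^0-\delta)-L(r^0)\ \ge\ -\langle\psi(r^0),\delta\rangle+\frac{cG}{\log n}-(\log n)^{K_0}\Big(S+\frac{G^2}{n\rho^3D^3}\Big).\tag{6}$$
The constants $c$ and $K_0$ do not depend on $G$, $\rho$ or the design.

We combine it with a simple localization principle. If a convex function on $V$ is strictly larger on $\{\Omega=G\}$ than at $0$, then all its minimizers satisfy $\Omega<G$. Indeed, the segment from $0$ to any point with $\Omega\ge G$ meets $\{\Omega=G\}$.

### A.1 Proof of Theorem 1

Take $\rho=1$, $D_i=D$ and $\Delta^0=\mu^{-1}H\xi$. Each $\Delta_i^0$ is sub-Gaussian with variance proxy $Ch_i$. With probability tending to one, $|\Delta_i^0|\le\sqrt{h_i}\log n$ for all $i$, so Proposition 1 applies to $\Delta^0$.

Let $\nu_i=\psi'(\epsilon_i)-\mu$, which is bounded and centered. By Taylor's theorem,
$$\psi(r_i^0)=\xi_i-(\mu+\nu_i)\Delta_i^0+q_i,\qquad |q_i|\le C(\Delta^0_i)^2\prec h_i .$$
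For $\delta\in V$ we have $\langle\xi-\mu\Delta^0,\delta\rangle=0$ and $H\delta=\delta$. Hence $\langle\psi(r^0),\delta\rangle=\langle v,\delta\rangle$, where
$$v_l=q_l-\mu^{-1}h_l\nu_l\xi_l-\mu^{-1}\sum_{i\ne j}H_{li}H_{ij}\,\nu_i\xi_j .$$
Only the off-diagonal part has been projected by $H$, which keeps every coordinate of $v$ small.

By decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), the $L^m$ norm of the last sum is at most a constant times the same norm with $\xi$ replaced by an independent copy. Apply the moment bound for sub-Gaussian sums first in $\nu$ and then, after Minkowski's inequality, in $\xi$. For $m\ge2$ the norm is at most
$$Cm\Big(\sum_{i,j}H_{li}^2H_{ij}^2\Big)^{1/2}\le Cm\sqrt{hh_l}.$$
Taking $m=\log n$ and a union bound gives $|v_l|\prec\sqrt{hh_l}$ for all $l$. So $\|v\|^2\prec hp$ and $\|v\|_\infty\prec h$. By (3), on $\{\Omega=G\}$,
$$|\langle\psi(r^0),\delta\rangle|\prec\sqrt{hpG}+hG .$$

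Now let $G=(1+hp)(\log n)^K$, which is $o(n)$. We have $S\le1+2hp$. Moreover,
$$\frac{G}{nD^3}\le(n^{-1/4}+\sqrt h)(\log n)^K$$
is negligible. For a large enough constant $K$, the right side of (6) is therefore positive on $\{\Omega=G\}$. Localization gives $\Omega(\hat\delta)<G$, and (4) gives the bound on $\|\hat\delta\|^2$. ∎

### A.2 Proof of Theorem 2

We may assume $\theta^*=0$. Let $X_0$ be the same design with $\lambda=0$, and write $\bar\theta=p^{-1}\sum_j\theta_j$.

In both designs each row occurs at least $k$ times. Equal rows of the design give equal rows of $H$, so $h_i=\sum_jH_{ij}^2\ge kh_i^2$. This proves $h_i\le1/k$.

**Step 1: the average bias.** Let $M(t)=\mathbb E\psi(\epsilon_1-t)$ and $\mu_2=\mathbb E\psi''(\epsilon_1)$. The function $M''(t)=\int\psi''(x)f(x+t)\,dx$ is continuous, since $\psi''$ is bounded and $f$ is integrable. Thus $M(t)=-\mu t+\frac12\mu_2t^2+o(t^2)$.

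Let $M_j(t)$, $\bar\xi_j$ and $\bar\nu_j$ be the averages of $\psi(\epsilon_i-t)$, $\xi_i$ and $\nu_i$ over group $j$. Then
$$M_j(t)=M(t)+\bar\xi_j-\bar\nu_jt+R_j(t),$$
where $R_j(t)$ is an average of $k$ independent centered terms bounded by $Ct^2$, and is $C$-Lipschitz in $t$.

Put $t_*=\log n/(2\sqrt k)$. Sub-Gaussian tail bounds, and a union bound over $j$ and a grid of mesh $n^{-2}$, give with probability tending to one
$$\max_j(|\bar\xi_j|+|\bar\nu_j|)\le C\sqrt{\frac{\log n}k},\qquad \max_j\sup_{|t|\le t_*}|R_j(t)|\prec k^{-3/2}.$$
So each $M_j$ changes sign on $[-t_*,t_*]$. Let $\theta_j^0$ be its smallest root there.

The expansion first gives $|\theta_j^0-\bar\xi_j/\mu|\prec1/k$. Substituting this back yields
$$\theta_j^0=\frac{\bar\xi_j}{\mu}-\frac{\bar\nu_j\bar\xi_j}{\mu^2}+\Big(\frac{\mu_2}{2\mu^3}+o(1)\Big)\bar\xi_j^{\,2}+R_j',\qquad|R_j'|\prec k^{-3/2},$$
uniformly in $j$. The average of the $\bar\xi_j$ is $O_P((pk)^{-1/2})=o_P(1/k)$. The variables $k\bar\nu_j\bar\xi_j$ and $k\bar\xi_j^2$ have bounded variances and means $\mathbb E\psi\psi'$ and $1$. Averaging over the independent groups gives
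$$k\,\bar\theta^0\to b\quad\text{in probability.}\tag{7}$$

**Step 2: growth of the loss for $X_0$.** We apply Proposition 1 to $X_0$ with
$$h=1/k,\qquad\rho=e^{-\sqrt{\log n}},\qquad G=\frac{p}{k\log n},\qquad \Delta^0=X_0\theta^0 .$$
Take $D_i=D$ on the groups and $D_i=\rho D$ elsewhere. This is allowed because $pk\le\rho n$.

With $z=pk\bar\theta^0/n$, the vector $\Delta^0$ equals $\theta_j^0-z$ on group $j$ and $-z$ elsewhere. Since $|\theta_j^0|\le t_*\le D/2$, we have $\Delta^0\in\mathcal B$ and $\|\Delta^0\|^2\le p\log^2n$.

Every $\delta$ in the column space of $X_0$ is constant on each group and on the block of all remaining rows. So $\langle\psi(r^0),\delta\rangle=\langle v,\delta\rangle$, where $v$ consists of the block averages of $\psi(r^0)$. By (7), $|z|\prec p/n$. Since $M_j(\theta_j^0)=0$ and $\psi$ is Lipschitz,
$$\|v\|_\infty\prec p/n+n^{-1/2},\qquad\|v\|^2\prec S .$$

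Here $S\le1+2\rho p/k$, so $S/G$ is negligible. So is $G/(n\rho^3D^3)\le\rho^{-2}k^{-1/2}$. Write $\delta(\theta)=X_0(\theta-\theta^0)$. By (3) and (6), with probability tending to one,
$$L(\epsilon-X_0\theta)-L(\epsilon-X_0\theta^0)\ge\frac{cp}{k\log^2n}\qquad\text{whenever }\Omega(\delta(\theta))=G.\tag{8}$$

**Step 3: adding the check rows.** The difference $\bar\theta-\bar\theta^0$ is the average of $\delta(\theta)$ over the groups minus its average over the other rows. If $\Omega(\delta(\theta))\le G$, then (3) gives
$$|\bar\theta-\bar\theta^0|\le\sqrt{\frac{2G}{pk}}+\frac G{pk}=o(1/k).$$
By (7), $k\bar\theta=b+o_P(1)$ uniformly on this set.

The loss $L$ ignores constants and is $A$-Lipschitz for the $\ell_1$ norm. On the same set, with probability tending to one,
$$|L(\epsilon-X\theta)-L(\epsilon-X_0\theta)|\le Ak\lambda|\bar\theta|\le2|b|A\lambda=o\Big(\frac{p}{k\log^2n}\Big).$$
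Together with (8), this shows $L(\epsilon-X\theta)>L(\epsilon-X\theta^0)$ whenever $\Omega(\delta(\theta))=G$. By localization, every rank estimator $\theta$ for the design $X$ satisfies $k\bar\theta=b+o_P(1)$.

Finally, pair each check row with a distinct zero row. In each pair, the entries of $X\theta$ differ by $\lambda\bar\theta$. Hence
$$\mathcal R(\theta)\ge\frac{k(\lambda\bar\theta)^2}2=\Big(\frac{b^2}2+o_P(1)\Big)\frac{p^2}{k^3\log^6n}.\qquad∎$$

## B Proof of the growth estimate

We compare $L$ with a separable loss. The first lemma supplies the curvature of that loss, and the second controls the error of the comparison.

### B.1 Subsampling the coordinates

The covering argument below is of the kind used for subspace embeddings by Bourgain et al. (1989). See Jambulapati et al. (2024) for related results on Huber-type losses.

**Lemma 1.** Let $\chi_i$ be i.i.d. Bernoulli variables with a fixed positive mean, and let $1\le G\le n$. With probability tending to one, every $\delta\in V$ with $\Omega(\delta)=G$ satisfies
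$$\sum_i\chi_i\,\omega(\delta_i)\ge cG/\log n,$$
where $c$ depends only on $\mathbb E\chi_1$.

*Proof.* Let $\gamma$ be a standard Gaussian vector. We use the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, §3.3):

- A set $U$ can be covered by $\exp\big(C(\mathbb E\sup_{x\in U}\langle\gamma,x\rangle)^2/R^2\big)$ Euclidean balls of radius $R$.
- A Euclidean ball of radius $R$ in $V$ can be covered by $\exp\big(CR^2(\mathbb E\|H\gamma\|_\infty)^2/s^2\big)$ balls of $\ell_\infty$ radius $s$.

We have $\mathbb E\|H\gamma\|_\infty\le C\sqrt{h\log n}$. The set $\{\delta\in V:\Omega(\delta)\le G\}$ lies in $\sqrt G\,HB_2+G\,HB_1$, where $B_1$ and $B_2$ are the unit balls of $\ell_1$ and $\ell_2$.

For $s>0$, cover $G\,HB_1$ by Euclidean balls in $V$ of radius $\sqrt{Gs}$. Enlarge each radius by $\sqrt G$, and cover the enlarged balls in $\ell_\infty$. This gives an $\ell_\infty$ net $\mathcal N_s$ of precision $s/4$ with
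$$\log|\mathcal N_s|\le Ch\log n\Big(\frac Gs+\frac G{s^2}\Big)\le\frac{CGh\log n}{\omega(s)} .$$

Let $\Omega(\delta)=G$. All coordinates have magnitude at most $n$, and those below $2/n$ contribute at most $G/2$. So there is a power of two $s\in[1/n,n]$ for which at least
$$N_s=\frac{cG}{\omega(s)\log n}$$
coordinates satisfy $|\delta_i|\ge s$. By (4), any such $s$ has $\omega(s)\le4hG$. We may therefore restrict attention to scales with $N_s\ge c/(4h\log n)$.

Let $x\in\mathcal N_s$ approximate $\delta$, and let $E_x=\{i:|x_i|\ge3s/4\}$. Then $|E_x|\ge N_s$, and $|\delta_i|\ge s/2$ on $E_x$.

For a fixed set of at least $N_s$ indices, Chernoff's bound shows that the $\chi_i$ sum to at least $N_s\,\mathbb E\chi_1/2$, except with probability $e^{-c'N_s}$. Since $\log|\mathcal N_s|\le CN_sh\log^2n=o(N_s)$, we can take a union bound over $x$ and the $O(\log n)$ scales. On the resulting event,
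$$\sum_i\chi_i\omega(\delta_i)\ge\tfrac12N_s\,\omega(s/2)\,\mathbb E\chi_1,$$
and $\omega(s/2)\ge\omega(s)/4$ completes the proof. ∎

### B.2 The empirical distribution of the residuals

Let $F_r$ be the empirical distribution function of $r\in\mathbb R^n$. Define
$$m=\frac1{J'(F)},\qquad w=\frac{\psi'}m,\qquad\mathcal E(r)=n\int(F_r-F)^2\,w\,dt .$$
Thus $m=12^{-1/2}$ for Wilcoxon scores and $m=\phi(\psi)$ for normal scores. In both cases $f=\psi'm$.

Let $T=\{t:|\psi(t)|\le A\}$, which is all of $\mathbb R$ for Wilcoxon scores. Assumption 1 and $AD\to0$ give, for $t\in T$ and almost every $s$ with $|s-t|\le2D$,
$$f(s)\le Cm(t),\qquad|f'(s)|\le CA\,m(t).\tag{9}$$
For normal scores this uses $f'=(\psi''-\psi\psi'^2)\phi(\psi)$. We also have
$$F(1-F)\le Cm,\qquad wm\le C,\qquad\int_Twm\le2A,\qquad\int wm^2=1.\tag{10}$$

The quantity $\mathcal E$ controls the distance between the scores and the transformed residuals:
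$$\sum_i\big(\psi(r_{(i)})-a_i\big)^2\le8\,\mathcal E(r)+C.\tag{11}$$
To see this, we use the one-dimensional form of Peyre (2018, Theorem 1). If a law $P$ has a positive density $g$ on an interval, and $Q$ is supported on its closure, then $W_2^2(P,Q)\le4\int(F_P-F_Q)^2/g$.

Take $P$ to be the law of $\xi_1$ and $Q$ the empirical law of $\psi(r)$. After substituting $x=\psi(t)$, the right side equals $4\mathcal E(r)/n$. Let $\bar a_i$ be the average of $J$ over $((i-1)/n,i/n)$. The quantile formula for $W_2$ and Jensen's inequality give $\sum_i(\psi(r_{(i)})-\bar a_i)^2\le4\mathcal E(r)$. Finally, $J'(s)\le C/\min\{s,1-s\}$ implies $|a_i-\bar a_i|\le C/\min\{i,n+1-i\}$. This proves (11).

**Lemma 2.** We have $\mathcal E(\epsilon)\prec1$. Moreover, let $\mathcal F\subset2\mathcal B$ be a deterministic set containing a Euclidean $n^{-10}$-net $\mathcal N$ with $\log|\mathcal N|\le Cp\log n$. Then, uniformly over $\Delta\in\mathcal F$,
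$$\mathcal E(\epsilon-\Delta)\prec1+\rho hp+\frac{(\sum_i\Delta_i)^2+\|\Delta\|^4}{n}.$$
The power of $\log n$ is absolute.

*Proof.* **Reductions.** With probability tending to one, $\max_i|\xi_i|\le2\sqrt{\log n}$. All residuals $\epsilon_i-\Delta_i$ then lie in $T$. The complement of $T$ contributes at most $2n\int_A^\infty(1-\Phi)^2/\phi=o(1)$ to $\mathcal E$. By (10),
$$\mathbb E\Big[n\int_T(F_\epsilon-F)^2w\Big]\le CA,$$
which proves the first claim.

On $T$ we have $w\le Cn^{9/2}$. Since $\int(F_r-F_{r'})^2\le\|r-r'\|_\infty$, it suffices to treat $\Delta\in\mathcal N$. It remains to bound $n^{-1}\int_TZ^2w$, where
$$Z=n(F_{\epsilon-\Delta}-F_\epsilon)=\sum_iY_i,\qquad Y_i(t)=1\{\epsilon_i\le t+\Delta_i\}-1\{\epsilon_i\le t\}.$$

**The mean.** By (9), for $t\in T$,
$$|\mathbb EZ(t)|\le Cm(t)\Big(\Big|\sum_i\Delta_i\Big|+A\|\Delta\|^2\Big).$$
By (10), this accounts for the last term of the claimed bound.

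**Fluctuations where $m$ is small.** Let $\iota_i(t)=1\{|\epsilon_i-t|\le2D_i\}$, let $N=\sum_i\iota_i$, and let $\Lambda=\rho nD$. Then $|Y_i|\le\iota_i$ for every $\Delta$, and $\mathbb EN\le C\Lambda m$ on $T$.

On $T_1=\{t\in T:\Lambda m(t)<1\}$ we have $\mathbb EN^2\le C\Lambda m$. Therefore
$$\mathbb E\max_{\Delta}\int_{T_1}(Z-\mathbb EZ)^2w\le C\Lambda A .$$

**Fluctuations elsewhere.** On $T_0=T\setminus T_1$ we have $w\le C\Lambda$. View the $Y_i$ as vectors in $L^2(T_0,w\,dt)$, with norm $\|\cdot\|_w$. For every $\Delta$, their Gram matrix has trace at most $\int_TNw$, whose mean is at most $C\Lambda A$. Its operator norm is at most $\max_i\Sigma_i$, where
$$\Sigma_i=\sum_j\int_{T_0}\iota_i\iota_jw .$$

Given $\epsilon_i$, the terms of $\Sigma_i$ are independent, lie in $[0,CD\Lambda]$, and have total mean at most $CD\Lambda$. Chernoff's bound gives $\mathbb E\max_i\Sigma_i\le CD\Lambda\log n$.

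Now symmetrize with independent standard Gaussians $\gamma_i$. Given $\epsilon$, the function $\gamma\mapsto\|\sum_i\gamma_iY_i\|_w$ has mean at most the square root of the trace. Its Lipschitz constant is the square root of the operator norm. Gaussian concentration yields
$$\mathbb E\max_{\Delta\in\mathcal N}\|Z-\mathbb EZ\|_w\le C\,\mathbb E\max_{\Delta\in\mathcal N}\Big\|\sum_i\gamma_iY_i\Big\|_w\le C\sqrt{\Lambda A}+C\sqrt{D\Lambda\log n\,\log|\mathcal N|}.$$
By Markov's inequality, the two regions together give
$$\frac1n\int_T(Z-\mathbb EZ)^2w\prec\rho D+\rho pD^2\prec1+\rho hp .\qquad∎$$

### B.3 Proof of Proposition 1

Since $f$ is continuous, there are $t_0$ and $\kappa>0$ such that $f\ge c$ on $I=[t_0-3\kappa,t_0+3\kappa]$. Then also $w=J'(F)^2f\ge c$ on $I$. Define
$$s_\pm=F(t_0\pm2\kappa),\qquad\tilde J(s)=\min\{\max\{s,s_-\},s_+\},\qquad\tilde\psi=\tilde J\circ F .$$
Let $\tilde a_i$ be the average of $\tilde J$ over $((i-1)/n,i/n)$, and let $\tilde L(r)=\sum_i\tilde a_ir_{(i)}$. Write $r=r^0-\delta$, and let $R_j$ be the rank of $r_j^0$, with ties broken arbitrarily.

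**Step 1: comparison with a separable loss.** Since $J'>2$ and $\tilde J$ is $1$-Lipschitz, the sequence $a_i-\tilde a_i$ is nondecreasing. The rearrangement inequality gives
$$(L-\tilde L)(r)-(L-\tilde L)(r^0)\ge-\sum_j(a_{R_j}-\tilde a_{R_j})\,\delta_j .$$

Let $B(x,y)=\int_y^x(\tilde J(s)-\tilde J(y))\,ds$, so that $0\le B(x,y)\le(x-y)^2/2$. Using $\sum_i\tilde a_i1\{r_{(i)}\le t\}=n\int_0^{F_r(t)}\tilde J$, we obtain
$$\begin{aligned}\tilde L(r)-\tilde L(r^0)&=n\int\!\!\int_{F_r(t)}^{F_{r^0}(t)}\tilde J(s)\,ds\,dt\\&=n\int\Big[\tilde\psi\,(F_{r^0}-F_r)+B(F_{r^0},F)-B(F_r,F)\Big]dt\\&\ge\sum_j\int_{r_j^0}^{r_j}\tilde\psi\,dt-n\int B(F_r,F)\,dt .\end{aligned}$$
Adding the two inequalities gives
$$L(r)-L(r^0)+\langle\psi(r^0),\delta\rangle\ \ge\ \sum_j\int_{r_j^0}^{r_j}\big(\tilde\psi(t)-\tilde\psi(r_j^0)\big)dt-n\int B(F_r,F)\,dt-\langle e,\delta\rangle,\tag{12}$$
where $e_j=a_{R_j}-\tilde a_{R_j}-(\psi-\tilde\psi)(r_j^0)$. We bound the three terms on the right in turn.

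**Step 2: the separable term.** Every summand is nonnegative. If $|\epsilon_j-t_0|\le\kappa/2$, then $|r_j^0-t_0|\le\kappa$. In that case $\tilde\psi'\ge c$ within distance $\kappa$ of $r_j^0$, so the summand is at least $c\,\omega(\delta_j)$. By Lemma 1 with $\chi_j=1\{|\epsilon_j-t_0|\le\kappa/2\}$, the sum is at least $cG/\log n$.

**Step 3: the comparison error.** At most $CG=o(n)$ coordinates have $|\delta_j|\ge\kappa/4$. With probability tending to one, uniformly in $\Delta^0$ and $\delta$,
$$F_r(t_0-3\kappa)\le F_\epsilon(t_0-5\kappa/2)+o(1)\le s_- ,$$
and similarly $F_r(t_0+3\kappa)\ge s_+$. Hence $B(F_r,F)=0$ outside $I$.

Let $\delta'_j$ be $\delta_j$ truncated to $[-D_j,D_j]$, and put $r'=r^0-\delta'$. At most $G/(\rho D)^2$ coordinates change, and $\|\delta-\delta'\|_1\le G/(\rho D)$. These bound the supremum and the integral of $n|F_r-F_{r'}|$, respectively. Therefore
$$n\int(F_r-F_{r'})^2\le\frac{G^2}{n\rho^3D^3}.$$

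Let $\mathcal F$ consist of all vectors $\Delta^0+\delta'$ with $\Delta^0\in V\cap\mathcal B$, $\delta\in V$ and $\Omega(\delta)\le G$. This set lies in $2\mathcal B$. It is a $2$-Lipschitz image of a subset of a ball of radius $3n$ in $\mathbb R^{2p}$, so it has the net required by Lemma 2.

For the vector $\Delta=\Delta^0+\delta'$ at hand, $\|\Delta\|^2\le2p\log^2n+2G$. Since $V\perp\mathbf 1$, we also have $|\sum_j\Delta_j|\le G/(\rho D)$. Lemma 2 now gives
$$n\int B(F_r,F)\le C\,\mathcal E(r')+\frac{G^2}{n\rho^3D^3}\prec S+\frac{G^2}{n\rho^3D^3}.$$
Taking $\delta=0$ in $\mathcal F$ also gives $\mathcal E(r^0)\prec S$.

**Step 4: the linear term.** The function $\Gamma(x)=x-\tilde J(J^{-1}(x))$ is $1$-Lipschitz. It satisfies $\psi-\tilde\psi=\Gamma\circ\psi$ and $|a_i-\tilde a_i-\Gamma(a_i)|\le1/n$. At the coordinate $j$ of rank $i$, split $e_j=e_j'+e_j''$, where
$$e'_j=a_i-\tilde a_i-\Gamma(\psi(\epsilon_{(i)})),\qquad e''_j=\Gamma(\psi(\epsilon_{(i)}))-\Gamma(\psi(r^0_{(i)})).$$

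Applying (11) to $\epsilon$ and to $r^0$ gives $\|e'\|^2\prec1$ and $\|e''\|^2\prec S$. Since $|\epsilon_{(i)}-r^0_{(i)}|\le D$, we also have $\|e''\|_\infty\le CD$. We use Cauchy–Schwarz and (4) for $e'$, and (3) for $e''$, to obtain
$$|\langle e,\delta\rangle|\prec\sqrt{SG}+DG .$$
Recall that $D$ is negligible. By the arithmetic–geometric mean inequality, $|\langle e,\delta\rangle|$ is then at most half the bound of Step 2 plus a fixed power of $\log n$ times $S$. Inserting Steps 2–4 into (12) proves (6). ∎
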